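\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prb}{P}
\newcommand{\R}{\mathbb R}
\newcommand{\calU}{\mathcal U}
\newcommand{\calR}{\mathcal R}
\newcommand{\calK}{\mathcal K}
\newcommand{\calE}{\mathcal E}
\newcommand{\tx}{\widetilde x}
\newcommand{\tX}{\widetilde X}
\newcommand{\ha}{\widehat\alpha}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact and Asymptotically Optimal Sequential Certification\\ of Threshold Decisions for Rare Events}
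\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an outcome is rare, every event costs many patients. A rule that certifies threshold decisions should therefore be reliable with few events and should wait no longer than necessary. Foo and Chang recently proposed a decision-targeted stopping rule for the rare-event logistic model. Its guarantee is asymptotic and covers finitely many looks and profiles, and no rate was obtained for its stopping time. We construct a predictive band whose certified decisions are correct with probability at least $1-\alpha$ in finite samples, simultaneously over all sample sizes and all profiles. Under a local regularity condition, which we verify for three classes of target populations, we find the first-order stopping time at fixed $\alpha$ and prove a matching local minimax lower bound over all sequential procedures. The optimal constant solves a Gaussian extremal problem over convex sets and contains no charge for repeated monitoring. For Gaussian covariates, a fixed threshold and prevalence $\pi\to0$, the optimal expected number of events is asymptotic to $4z_{1-\alpha/2}^2\log^4(1/\pi)/\{\sigma^6\log^2(1-\varepsilon)\}$, where $\sigma^2$ is the variance of the linear predictor and $\varepsilon$ is the ambiguity tolerance.
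\end{abstract}

\section{Introduction}

A risk model for a rare outcome is often used to refer the patients whose risk exceeds a threshold. As data accrue, the investigator must decide when these referrals can be trusted. Foo and Chang \cite{fc} formulated this as a stopping problem. A decision is certified when a simultaneous predictive band excludes the threshold, and their rule $T^\dagger$ stops once the band is decisive and narrow for most patients who might be referred. Their Theorem~1 turns coverage of the band into correctness of the certified decisions. Coverage is obtained asymptotically, from an assumed normal approximation and a Bonferroni adjustment over a fixed number of looks and profiles. Their Theorem~2 gives a benchmark for a single profile, and they point out that it yields no rate for $T^\dagger$. This leaves open \emph{how many patients certification requires, and whether that number is still enough when the guarantee must hold in finite samples, at every look, and for every profile}.

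Earlier work answers parts of this question. Fixed-precision sequential estimation \cite{chow,cm} attains a fixed-sample benchmark, with coverage that holds in the limit. Finite-sample confidence sets for logistic regression are available at a fixed sample size \cite{jun,chardon} and uniformly in time \cite{lee,clerico,dicaterina}. The fixed-sample bounds lose constant or logarithmic factors relative to the normal limit, and the time-uniform ones use critical values that grow with the information. Confidence horizons \cite{mathis} avoid this growth on a bounded window, with asymptotic validity. Confidence sets for a regression level set have been built from simultaneous bands \cite{wan}, and minimax rates for selecting a high-response subgroup are known \cite{reeve}. Naiman \cite{naiman} studied bands of least average width at a fixed sample size. Lower bounds over all sequential procedures go back to Stein and Wald \cite{steinwald} and Kiefer \cite{kiefer}; see also \cite{woodroofe,asparouhov}. We know of no earlier result that gives the optimal sample size for decision-targeted certification.

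We prove three main results. Theorem~\ref{thm:valid} makes the certification guarantee exact, meaning that the error probability is at most $\alpha$ with no remainder term. It holds for all sample sizes and profiles, whatever the parameter and the covariates. Theorem~\ref{thm:opt} gives the first-order behaviour of $T^\dagger$ and a lower bound with the same constant. The lower bound applies even to procedures that are valid only asymptotically and only at their own stopping time, so the stronger guarantee costs nothing to first order. Theorem~\ref{thm:rare} treats a fixed clinical threshold with vanishing prevalence. There the required number of \emph{events} diverges as a power of $\log(1/\pi)$ that is set by the tail of the target population.

The construction borrows several classical devices. These are mixture martingales \cite{robbins} combined over geometric epochs \cite{howard}, a sample size fixed from a pilot \cite{stein}, and worst-case calibration over a preliminary confidence set \cite{bergerboos}. We also reserve nearly all of the error probability for one look, as in \cite{haybittle}; a related principle for tests with a fixed horizon appears in \cite{koning}. Our additions are to let the data choose both that look and the shape of the confidence set, and to show that this choice is optimal however rare the outcome is.

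Section~\ref{sec:method} defines the band and states the general results. Section~\ref{sec:eval} evaluates the optimal constant for specific target populations, and Section~\ref{sec:disc} discusses scope. All proofs are in Appendix~\ref{app:proofs}.

\section{Methodology}\label{sec:method}

\subsection{Model, decision, and stopping rule}

Let $k\ge2$, $x\in\R^{k-1}$, $\tx=(1,x^\top)^\top$ and $\theta=(\gamma,\beta^\top)^\top\in\R^k$. Given the covariates $X_1,X_2,\ldots$, the outcomes are independent with
\[
Y_i\sim\operatorname{Bernoulli}\{p_\theta(X_i)\},\qquad p_\theta(x)=\expit(\tx^\top\theta).
\]
For a threshold $\tau\in(0,1)$ and $c=\logit\tau$, the correct decision is to refer $x$ if and only if $\tx^\top\theta\ge c$. The level $\alpha\in(0,1)$ is fixed throughout.

A \emph{band} is a pair $B=(L,U)$ of Borel functions with $-\infty\le L\le U\le\infty$. It \emph{covers} $\theta$ if $L(x)\le\tx^\top\theta\le U(x)$ for every $x$. It certifies referral where $L>c$ and non-referral where $U<c$. One band \emph{contains} another if its intervals do so at every $x$. A nonempty set $D\subset\R^k$ generates the band
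\[
B[D]=\Bigl(\inf_{\theta\in D}\tx^\top\theta,\ \sup_{\theta\in D}\tx^\top\theta\Bigr).
\]

Let $\calU=\{L\le c\le U\}$ be the ambiguous region and $\calR=\{U\ge c\}$ the referral-relevant region. Given a target distribution $Q$ and tolerances $\varepsilon,d,\zeta\in(0,1)$, call the band \emph{acceptable} if
\begin{equation}\label{eq:accept}
Q(\calU)\le\varepsilon\,Q(\calR),\qquad
Q\bigl(\calR\cap\{\expit U-\expit L>d\}\bigr)\le\zeta\,Q(\calR).
\end{equation}
This is the criterion $\Psi^\dagger\le1$ of \cite{fc}, with $\zeta$ for their quantile parameter. We monitor it after every patient, so that for a sequence of bands $B_n$,
\[
T^\dagger=\inf\{n\ge1:B_n\text{ is acceptable}\}.
\]

\subsection{Constructing the band}\label{sec:band}

Let $\nu_m$ be the index of the $m$th event. For a block of indices $I=(n',n]$, let $\ell_I$ be its log-likelihood. Let $\widehat\theta_I$ be the maximizer of $\ell_I$ if it exists and is unique, and zero otherwise. The only tuning constant is an integer $m_0\ge2$, which may be a function of $\nu_1$.

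We first spend $\alpha/m_0$ on a background confidence sequence. For $j\ge0$ put
\[
\Pi_j=N\bigl(\widehat\theta_{(0,\nu_{2^j}]},\,2^{-j}I_k\bigr),\qquad
b_j=\frac1{\log_2(j+2)}-\frac1{\log_2(j+3)},
\]
so that $\sum_jb_j=1$. Before the first event let $\Theta_n=\R^k$. If $m\ge1$ events have occurred by time $n$, take the largest $j$ with $2^j\log(j+2)\le m$, let $I=(\nu_{2^j},n]$, and set
\begin{equation}\label{eq:background}
\Theta_n=\Bigl\{\theta:\int e^{\ell_I(\vartheta)-\ell_I(\theta)}\,\Pi_j(d\vartheta)<\frac{m_0}{\alpha b_j}\Bigr\}.
\end{equation}
This set is open and convex because $\ell_I$ is concave. It is nonempty because $m_0/(\alpha b_j)>1$.

The remaining error probability is spent at one look. For $m\ge m_0$, the $m$th candidate look takes place at time $n_m=m\nu_m$. It has pilot set $D_m=\Theta_{\nu_m}$ and main block $I_m=(\nu_m,n_m]$. Let $\calK$ be the countable family of origin-symmetric convex polytopes with rational vertices and nonempty interior. Call $K\in\calK$ \emph{feasible} for a set $D$ if $B[\theta+K]$ is acceptable for every $\theta\in D+K$. Let $\varphi_m(\theta,K)$ be the probability that $\widehat\theta_{I_m}-\theta\in K$ when the block $I_m$ and its covariates are held fixed and its outcomes are drawn afresh with parameter $\theta$. Look $m$ is \emph{ready} if some $K$ feasible for $D_m$ satisfies
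\begin{equation}\label{eq:ready}
\inf_{\theta\in D_m}\varphi_m(\theta,K)\ \ge\ 1-(1-1/m_0)\,\ha .
\end{equation}
By default $\ha=\alpha$. Readiness of the looks up to $m$ does not depend on the outcomes in $I_m$, which is why it can be checked repeatedly without adjustment.

\begin{algorithm}[ht]
\caption{Exact decision-targeted certification}\label{alg}
\begin{algorithmic}[1]
\Require Level $\alpha$; threshold $\tau$; target $Q$; tolerances $(\varepsilon,d,\zeta)$; tuning constant $m_0$.
\State At each time $n_m$, $m\ge m_0$, check whether look $m$ is ready. Let $M$ be the first ready look and $N=n_M$, with $N=\infty$ if there is none.
\State At time $N$, take the first $K_M\in\calK$ that is feasible for $D_M$ and satisfies \eqref{eq:ready}.
\State Put $\check\theta=\widehat\theta_{I_M}$ if this point lies in $D_M+K_M$. Otherwise let $\check\theta$ be the first rational point of $D_M$.
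\State Report $B_N=B[\check\theta+K_M]$ at time $N$, and $B_n=B[\Theta_n]$ at every other time.
\end{algorithmic}
\end{algorithm}

The word ``first'' in steps 2 and 3 refers to fixed enumerations. The conditions involved quantify Borel statements over $\theta$, so they are measurable for the completed $\sigma$-fields. Feasibility makes $B_N$ acceptable, and hence $T^\dagger\le N$.

\begin{remark}[Randomized level]\label{rem:random}
Randomizing the level can reduce the expected sample size, so a complete optimality statement must allow it. Let $F_k$ be the $\chi^2_k$ distribution function and put
\[
a_{\min}=1-F_1\{2F_k^{-1}(1-\alpha/2)\}\in(0,\alpha).
\]
Let $\widehat H$ be $-\nabla^2\ell_{(0,\nu_{m_0}]}$ evaluated at the first rational point of $D_{m_0}$. Let $\widehat t(a)$ be the infimum of those $t>0$ for which $N\{0,(t\widehat H)^{-1}\}$ gives mass at least $1-a$ to some $K$ feasible for $D_{m_0}$. Among laws with mean at most $\alpha$ on the grid $\{a_{\min}+i(1-a_{\min})/m_0:0\le i\le m_0\}$, choose one that minimizes the mean of $\widehat t$. The \emph{randomized version} of Algorithm~\ref{alg} draws $\ha$ from this law at time $\nu_{m_0}$. It keeps $\ha=\alpha$ if $\widehat H$ is singular or no $K$ is feasible.
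\end{remark}

\subsection{Theoretical properties}

\subsubsection{Rare-event information and the Gaussian benchmark}

Efficiency is studied along regimes $r=1,2,\ldots$ with parameter $\theta_r=(\gamma_r,\beta_r^\top)^\top$ and $\rho_r=e^{\gamma_r}$. The threshold, the target distribution, $\varepsilon$, $d$ and $m_0$ may depend on $r$. We call a sequence $\theta_r'$ \emph{nearby} if $\theta_r'-\theta_r\to0$.

\begin{assumption}[Rare-event moments]\label{ass:mom}
The covariates are i.i.d.\ with a law that does not depend on $r$. Moreover $\beta_r\to\beta_0$, $\rho_r\to\rho_0\in[0,\infty)$, and $\E\exp(X^\top\beta_0+\delta_0\|X\|)<\infty$ for some $\delta_0>0$. The matrix
\[
J=\E\{\omega(X)\tX\tX^\top\},\qquad \omega(x)=\frac{e^{x^\top\beta_0}}{(1+\rho_0e^{x^\top\beta_0})^2},
\]
is positive definite.
\end{assumption}

Rare events correspond to $\rho_0=0$. By dominated convergence, the prevalence $\pi_r=\E_{\theta_r}Y_1$ satisfies $\pi_r/\rho_r\to\mu\in(0,\infty)$.

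For a nonempty compact convex set $K\subset\R^k$, write $h_K(u)=\max_{z\in K}u^\top z$ for its support function and $w_K(u)=h_K(u)+h_K(-u)$ for its width. The next assumption concerns only the deterministic criterion \eqref{eq:accept}. It is verified in Section~\ref{sec:eval}.

\begin{assumption}[Local form of the criterion]\label{ass:local}
There are numbers $s_r\to\infty$ and a finite nonnegative functional $W\not\equiv0$ on nonempty compact convex sets, with $W(\lambda K)=\lambda W(K)$ for $\lambda\ge0$ and $W(K)\le W(K')$ whenever $w_K\le w_{K'}$. For every $K$ and every nearby $\theta'_r$, the following hold for all large $r$.
\begin{enumerate}
\item[(a)] If $W(K)<1$, every band contained in $B[\theta_r'+K/\sqrt{s_r}]$ is acceptable.
\item[(b)] If $W(K)>1$, no band containing $B[\theta_r'+K/\sqrt{s_r}]$ is acceptable.
\end{enumerate}
\end{assumption}

No relation between the rates of $s_r$ and $\rho_r$ is required. With $\Gamma$ the law $N(0,J^{-1})$, define
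\begin{equation}\label{eq:cost}
t(a)=\inf\{W(K)^2:\Gamma(K)\ge1-a\},\qquad
\bar t(\alpha)=\inf\{\E t(A):\E A\le\alpha\}.
\end{equation}
Here $K$ ranges over nonempty compact convex sets and $A$ over random variables in $(0,1]$.

\subsubsection{Exact validity and optimal certification time}

The first theorem uses neither assumption.

\begin{theorem}[Exact certification at all times and profiles]\label{thm:valid}
For either version of Algorithm~\ref{alg}, every $\theta\in\R^k$ and every covariate sequence,
\[
\Prb_\theta(B_n\text{ covers }\theta\text{ for every }n\ge1)\ge1-\alpha .
\]
Consequently, for any data-dependent time $S$, including $T^\dagger$, the probability that $S<\infty$ and some profile $x\in\R^{k-1}$ is wrongly certified at $S$ is at most $\alpha$.
\end{theorem}

For the lower bound, a \emph{competing rule} is any possibly randomized stopping time $T_r$, together with a band that is determined at $T_r$ and is acceptable whenever $T_r<\infty$. Coverage is taken to be jointly measurable in the data and $\theta$. Write $\Prb_{r,h}$ and $\E_{r,h}$ for probability and expectation under $\theta_r+h/\sqrt{s_r}$. We ask only that
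\begin{equation}\label{eq:weakvalid}
\limsup_{r\to\infty}\Prb_{r,h}\bigl(T_r<\infty,\text{ the band does not cover }\theta_r+h/\sqrt{s_r}\bigr)\le\alpha
\qquad(h\in\R^k).
\end{equation}
Bands defined only on the support of $Q$ are included, by setting them equal to $(-\infty,\infty)$ elsewhere. A competing rule may know $\theta_r$ and the covariate law.

\begin{theorem}[Optimal certification time]\label{thm:opt}
Let Assumptions~\ref{ass:mom} and~\ref{ass:local} hold. Suppose that, under every nearby sequence, $m_0\to\infty$ in probability and $\E m_0^2=o(s_r)$.
\begin{enumerate}
\item[(i)] For the default version of Algorithm~\ref{alg}, under every nearby sequence,
\[
\E\left|\frac{T^\dagger}{t(\alpha)s_r/\rho_r}-1\right|\to0 .
\]
\item[(ii)] For the randomized version, $\rho_r\E T^\dagger/s_r\to\bar t(\alpha)$ under every nearby sequence.
\item[(iii)] Every sequence of competing rules satisfying \eqref{eq:weakvalid} has
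\[
\lim_{R\to\infty}\liminf_{r\to\infty}\sup_{\|h\|\le R}\frac{\rho_r\E_{r,h}T_r}{s_r}\ \ge\ \bar t(\alpha).
\]
Moreover, there is no $t<t(\alpha)$ such that $\Prb_{r,h}(T_r\le ts_r/\rho_r)\to1$ for every $h$.
\end{enumerate}
\end{theorem}

Thus $\bar t(\alpha)s_r/\rho_r$ is the local minimax expected sample size. Likewise, $t(\alpha)s_r/\rho_r$ is the smallest cohort within which certification can be assured, and the default version attains it. The algorithm is not given $\rho_r$, $J$ or $W$. The condition on $m_0$ plays the role of the conditions on the minimum eligible sample size in \cite[Theorem~2]{fc}.

Waiting for the population criterion does not prevent individual profiles from being certified at other times.

\begin{proposition}[Pointwise certification]\label{prop:point}
Let Assumption~\ref{ass:mom} hold, let $m_0$ be nonrandom, and let $\Delta_r\downarrow0$. Put $a_r^2=2\log(m_0/\alpha)+2\log\log(1/\Delta_r)$ and fix $\delta>0$. With $\Prb_{\theta_r}$-probability tending to one, all profiles with
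\[
|\tx^\top\theta_r-c_r|\ge\Delta_r(\tx^\top J^{-1}\tx)^{1/2}
\]
are correctly certified at a common time not exceeding $(1+\delta)a_r^2/(\rho_r\Delta_r^2)$.
\end{proposition}

\begin{remark}[Comparison with the oracle benchmark]
The quantity $a_r^2/(\rho_r\Delta_r^2)$ is the benchmark $n_{\star,r}$ of \cite[Theorem~2]{fc} with critical value $a_r$. Here it bounds the actual certification time of an exact band, without hypotheses on the fitted variance or the predictor error. The iterated logarithm is the familiar price of an unknown margin \cite{farrell}. Theorem~\ref{thm:opt} shows that the population rule does not pay it.
\end{remark}

\section{Analytical evaluation}\label{sec:eval}

Assumption~\ref{ass:mom} is in force throughout this section, and $Q$ and $\zeta$ are fixed.

\subsection{Study 1: what is the best band at fine tolerances?}

Suppose the threshold is on the scale of the prevalence, so that $c_r-\gamma_r\to c_0\in\R$. Let $\calR_0=\{x:x^\top\beta_0>c_0\}$, assume $Q(\calR_0)>0$, and put $Q_0=Q(\cdot\mid\calR_0)$. Let $W_P(K)$ be the lower $(1-\zeta)$-quantile of $\omega(X)w_K(\tX)$ under $Q_0$. If $Q$ has a density $q$ and $\beta_0\ne0$, define the surface integral
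\[
W_A(K)=\frac1{\|\beta_0\|\,Q(\calR_0)}\int_{\{x^\top\beta_0=c_0\}}w_K(\tx)\,q(x)\,dx .
\]

\begin{proposition}[Finite and continuous targets]\label{prop:fine}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose $Q$ has finite support, $Q(x^\top\beta_0=c_0)=0$, and $d_r/\rho_r\to0$. Then Assumption~\ref{ass:local} holds for any $\varepsilon_r$, with $s_r=(\rho_r/d_r)^2$ and $W=W_P$. Moreover $t(\alpha)=4\min_{\mathcal X}y_{\mathcal X}^2$. The minimum is over subsets $\mathcal X$ of the support of $Q_0$ with $Q_0(\mathcal X)\ge1-\zeta$, and $y_{\mathcal X}$ is the $(1-\alpha)$-quantile of $\max_{x\in\mathcal X}\omega(x)|\tx^\top Z|$ for $Z\sim\Gamma$.
\item[(ii)] Suppose $\beta_0\ne0$, and $Q$ has convex support and a continuous density $q(x)\le C(1+\|x\|)^{-k}$ that is not identically zero on $\{x^\top\beta_0=c_0\}$. Suppose also that
\[
\sqrt{s_r}:=\max\Bigl(\frac1{\varepsilon_r},\frac{\rho_r}{d_r}\Bigr)\to\infty,\qquad
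\frac1{\varepsilon_r\sqrt{s_r}}\to\lambda_A,\qquad \frac{\rho_r}{d_r\sqrt{s_r}}\to\lambda_P .
\]
Then Assumption~\ref{ass:local} holds with $W=\max(\lambda_AW_A,\lambda_PW_P)$.
\end{enumerate}
\end{proposition}

In case (i), the optimal band has asymptotically constant width on the risk scale over the best subset of profiles. In case (ii) with $\lambda_P=0$, problem \eqref{eq:cost} is an average-width problem of the kind studied in \cite{naiman}, with all the weight on the decision boundary. The next result applies to $W_A$ and shows when randomization can be dropped.

\begin{proposition}[When the default level is optimal in expectation]\label{prop:norand}
Suppose that in addition $W(K+K')\le W(K)+W(K')$ for all $K,K'$. If $\chi=F_k^{-1}(1-\alpha)$ satisfies $\chi F_k'(\chi)\le1/2-\alpha$, then $\bar t(\alpha)=t(\alpha)$.
\end{proposition}

At $\alpha=0.05$, the quantity $\chi F_k'(\chi)$ is about $0.23$ for $k=6$ and $0.32$ for $k=13$. The condition therefore holds in the dimensions of both the simulations and the application in \cite{fc}.

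\subsection{Study 2: how many events does a fixed threshold require?}

A clinical threshold need not fall with the prevalence. If it stays fixed, the referred patients move into the tail of the target population. Their number is then very sensitive to the slope, and fixed tolerances demand increasing precision.

\begin{theorem}[Event requirement at a fixed threshold]\label{thm:rare}
Let $\rho_0=0$ and $\beta_0\ne0$, and fix $\tau,\varepsilon,d$. Let $Q$ have density proportional to $\exp\{-(x^\top\Sigma^{-1}x)^{\kappa/2}/\kappa\}$, where $\kappa>1$ and $\Sigma$ is positive definite. Put $\sigma^2=\beta_0^\top\Sigma\beta_0$ and $u_0=(0,\beta_0^\top\Sigma/\sigma^2)^\top$. Then Assumption~\ref{ass:local} holds with
\[
s_r=\Bigl\{\frac{\log(1/\pi_r)}{\sigma}\Bigr\}^{2\kappa},\qquad W(K)=\frac{w_K(u_0)}{|\log(1-\varepsilon)|},
\]
and for every $\alpha$,
\[
\bar t(\alpha)=t(\alpha)=\frac{4z_{1-\alpha/2}^2\,u_0^\top J^{-1}u_0}{\log^2(1-\varepsilon)},\qquad z_{1-\alpha/2}=\Phi^{-1}(1-\alpha/2).
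\]
The default version with $m_0=2+\lceil\log\nu_1\rceil$, which does not depend on $r$, attains this optimum. In particular, if the study covariates and the target population are both $N(0,\Sigma)$, its expected number of events is
\begin{equation}\label{eq:logfour}
\pi_r\E T^\dagger\sim\frac{4z_{1-\alpha/2}^2}{\sigma^6\log^2(1-\varepsilon)}\,\log^4\frac1{\pi_r}.
\end{equation}
\end{theorem}

So no fixed number of events suffices at all prevalences. The constant in \eqref{eq:logfour} involves the unadjusted normal quantile and does not depend on the number of predictors, although the guarantee covers every look and every profile.

\begin{remark}[Rules that report only decisions]\label{rem:decisions}
In Theorem~\ref{thm:rare}, and in Proposition~\ref{prop:fine}(ii) with $\lambda_P=0$, the lower bound does not depend on the use of a band. It holds for every rule that reports sets of certified referrals and non-referrals, meets the first inequality in \eqref{eq:accept}, and satisfies \eqref{eq:weakvalid} with non-coverage replaced by a wrong certification. This is proved at the end of Appendix~\ref{app:proofs}.
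\end{remark}

\subsection{Study 3: is a better critical value enough?}

Consider a Wald band $\tx^\top\widehat\theta\pm a(\tx^\top\widehat V\tx)^{1/2}$ at a sample size $n\sim ts_r/\rho_r$, where $\widehat\theta-\theta_r\to0$ and $n\rho_r\widehat V\to J^{-1}$ in probability. Put $\calE=\{h:h^\top Jh\le1\}$ and $w_0=W(\calE)$. For each $\delta\in(0,1)$, with probability tending to one, this band lies between the two bands generated by $\widehat\theta+(1\pm\delta)a\calE/\sqrt{ts_r}$. By Assumption~\ref{ass:local}, the probability that it is acceptable tends to one if $t>a^2w_0^2$ and to zero if $t<a^2w_0^2$. A Wald band therefore needs $a^2w_0^2/t(\alpha)$ times as many patients as Algorithm~\ref{alg}, and a diverging critical value loses an unbounded factor.

In the setting of Theorem~\ref{thm:rare} this ratio is $a^2/z_{1-\alpha/2}^2$. Critical values as large as those used in \cite{fc} for finite target sets, $4.015$ and $4.963$, would give ratios $4.2$ and $6.4$ at $\alpha=0.05$. Even at a single look, covering all profiles requires the Scheff\'e value $a^2=F_k^{-1}(1-\alpha)$. Its ratio is $5.8$ for $k=13$ and grows linearly in $k$. Removing this loss requires changing the shape of the band.

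\section{Discussion}\label{sec:disc}

To first order, the cost of decision-targeted certification is that of one optimally shaped Gaussian confidence set. Finite-sample validity and unrestricted monitoring add nothing at this order. Rarity enters twice. It sets the number of patients per event, and at a fixed threshold it also raises the number of events required.

The results have limits. As in \cite{fc}, correctness is conditional on the logistic model. The exponential moment in Assumption~\ref{ass:mom} is stronger than the moment condition there, although we do not assume normality or variance consistency of an estimator. The efficiency statements are first-order and keep the dimension fixed. For a finite target with vanishing margins we prove only the upper bound in Proposition~\ref{prop:point}.

We also make no claim that the search in Algorithm~\ref{alg} is computationally efficient, and we report no numerical experiments. The proof of Theorem~\ref{thm:valid} is unchanged if $\calK$ is restricted, or if $\varphi_m$ is replaced by a lower bound that does not use the outcomes in $I_m$. Finding such simplifications that perform well at moderate event counts is the main practical question left open.

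\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

We often omit the index $r$. Besides Blaschke's selection theorem and Le Cam's lemmas \cite[Chapter~6]{vdv}, we use the following standard facts.
\begin{enumerate}
\item[(F1)] A nonnegative martingale started at one ever reaches $y$ with probability at most $1/y$ (Ville's inequality).
\item[(F2)] For centred i.i.d.\ vectors in a fixed dimension and $l\ge2$, the inequalities of Doob and Rosenthal \cite{rosenthal} give
$\E\max_{n'\le n}\|\sum_{i\le n'}\xi_i\|^l\le C_l\{(n\E\|\xi_1\|^2)^{l/2}+n\E\|\xi_1\|^l\}$.
\item[(F3)] For convex $K,K'$, the function $u\mapsto\Gamma\{(1-u)K+uK'\}$ is log-concave on $[0,1]$. Its composition with $\Phi^{-1}$ is concave \cite{ehrhard}.
\item[(F4)] Weak convergence to $\Gamma$ is uniform over convex Borel sets \cite{rao}.
\item[(F5)] If random concave functions equal $h^\top Z_r-h^\top Jh/2+o_p(1)$ for each $h$, with $Z_r=O_p(1)$, then their maximizers equal $J^{-1}Z_r+o_p(1)$ \cite{hjort}.
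\end{enumerate}

\subsection{Exact decision certification}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Condition on the covariates and on $\nu_1$, so that $m_0$ is fixed. There is nothing to prove if $\nu_1=\infty$. Given the data up to a finite $\nu_{2^j}$, the integral in \eqref{eq:background} at the true $\theta$ is a nonnegative martingale in $n$ that starts at one. By (F1) and a sum over $j$,
\begin{equation}\label{eq:ville}
\Prb_\theta(\theta\notin\Theta_n\text{ for some }n\mid\nu_1)\le\alpha/m_0 .
\end{equation}

Let $\mathcal G_m$ be generated by all the covariates, the outcomes up to $\nu_m$, and $\ha$. The event $\{M=m\}$ belongs to $\mathcal G_m$. On this event $D_m$, $I_m$ and $K_M$ are $\mathcal G_m$-measurable. Since $\nu_m$ is a stopping time, the outcomes in $I_m$ have their model distribution given $\mathcal G_m$. Hence, on $\{M=m,\ \theta\in D_m\}$,
\[
\Prb_\theta(\widehat\theta_{I_m}-\theta\notin K_M\mid\mathcal G_m)=1-\varphi_m(\theta,K_M)\le(1-1/m_0)\ha .
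\]
If $\theta\in D_m$ and $\widehat\theta_{I_m}-\theta\in K_M$, then $\check\theta=\widehat\theta_{I_m}$, and $\theta\in\check\theta+K_M$ by symmetry. The events $\{M=m\}$ are disjoint, and $\ha$ has conditional mean at most $\alpha$. So the probability that $N<\infty$, $\theta\in D_M$ and $B_N$ fails to cover $\theta$ is at most $(1-1/m_0)\alpha$. Adding \eqref{eq:ville} gives the coverage bound. A band that covers $\theta$ certifies only correct decisions.
\end{proof}

\subsection{The Gaussian benchmark}

Put $g(t)=\sup\{\Gamma(K):W(K)\le\sqrt t\}$ for $t\ge0$, and $g(\infty)=1$. We have $w_0=W(\calE)>0$, because $W\not\equiv0$ and every $K$ lies in a multiple of $\calE$. The set $(K-K)/2$ has the same widths as $K$, and by (F3) it has at least the same $\Gamma$-measure. We may therefore restrict to symmetric sets in the definitions of $g$ and $t$.

\begin{lemma}\label{lem:g}
The function $g$ is continuous and strictly increasing, and
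\begin{equation}\label{eq:gbounds}
F_k(t/w_0^2)\le g(t)\le F_1(t/w_0^2).
\end{equation}
Hence $t(a)=g^{-1}(1-a)$. The function $\bar t$ is continuous on $(0,1)$, and the infimum defining $\bar t(\alpha)$ is attained by a law on $[a_{\min},1]$.
\end{lemma}

\begin{proof}
Multiples of $\calE$ give the lower bound. For symmetric $K$, let $\lambda$ be maximal with $\lambda\calE\subset K$. Then $\lambda w_0\le W(K)$. The supporting hyperplanes at a pair of contact points enclose $K$ in a slab of measure $F_1(\lambda^2)$. This gives the upper bound.

For $\lambda\ge1$, a change of variables gives $\Gamma(\lambda K)\le\lambda^k\Gamma(K)$. So $g(t)\le g(\lambda^2t)\le\lambda^kg(t)$, which together with \eqref{eq:gbounds} proves continuity. Now fix $t>0$. By the slab bound there is $\lambda_0>0$ such that every symmetric $K$ with $\Gamma(K)\ge g(t)/2$ contains $\lambda_0\calE$. Choose $R>1$ with $y:=F_k(R^2\lambda_0^2)>g(t)$. Applying (F3) to $K$ and $RK$ gives
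\[
g\{(1-u+uR)^2t\}\ge g(t)^{1-u}y^u>g(t)\qquad(0<u<1).
\]
Thus $g$ is strictly increasing.

The function $\bar t$ is finite, convex and nonincreasing, so it is continuous on $(0,1)$. With $t(0)=\infty$, the function $t$ is lower semicontinuous on $[0,1]$, and an optimal law exists by weak compactness. Take a supporting line, so that $t(a)\ge\bar t(a)\ge\bar t(\alpha)+\lambda(\alpha-a)$ with $\lambda\ge0$. Taking expectations shows that equality holds almost surely under the optimal law. At any point $a$ of equality,
\[
t(a)\le\bar t(\alpha)+\lambda\alpha\le2\{\bar t(\alpha)+\lambda\alpha/2\}\le2t(\alpha/2).
\]
By \eqref{eq:gbounds}, $F_1^{-1}(1-a)\le2F_k^{-1}(1-\alpha/2)$, that is, $a\ge a_{\min}$.
\end{proof}

\begin{lemma}\label{lem:geom}
Let Assumption~\ref{ass:local} hold and fix $t>0$.
\begin{enumerate}
\item[(i)] If $V_r$ is the set of parameters covered by an acceptable band and $\theta_r'$ is nearby, then $\limsup_r\Gamma\{\sqrt{ts_r}(V_r-\theta'_r)\}\le g(t)$.
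\item[(ii)] If the sets $D_r$ are nonempty and $\sup_{\theta\in D_r}\|\theta-\theta_r\|\to0$, then
\[
\sup\{\Gamma(\sqrt{ts_r}K):K\in\calK\text{ feasible for }D_r\}\to g(t).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Intersect the convex set $\sqrt s(V_r-\theta_r')$ with a fixed large ball, and call the result $K_r$. Since the ball is arbitrary, it is enough to show that every positive subsequential limit of $\Gamma(\sqrt tK_r)$ is at most $g(t)$. Along a further subsequence, the closures of $K_r$ converge in Hausdorff distance to a compact convex set $K$. The limit is then $\Gamma(\sqrt tK)$, so $K$ has an interior point $z$. For $0<\lambda<1$, the set $z+\lambda(K-z)$ is a compact subset of the interior of $K$. By convexity it lies in $K_r$ for large $r$. Assumption~\ref{ass:local}(b) forces $\lambda W(K)\le1$. Hence $W(K)\le1$ and $\Gamma(\sqrt tK)\le g(t)$.

(ii) The upper bound follows from (i), with $\theta_r'\in D_r$. For the lower bound, use the continuity of $g$ to choose a symmetric $K$ with $W(K)<1$ and $\Gamma(\sqrt tK)$ close to $g(t)$. Assumption~\ref{ass:local}(a) holds along every nearby sequence, so it holds uniformly over centres in $D_r+K/\sqrt s$. For large $r$, every member of $\calK$ inside $K/\sqrt s$ is therefore feasible. These polytopes approximate $K/\sqrt s$ arbitrarily well.
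\end{proof}

\subsection{Effective rare-event information}

Work under $\theta_r$ with $r$ large. Put
\[
\bar p(x)=\sup_{\|\theta-\theta_r\|\le\delta_0/4}p_\theta(x)\le\min\bigl\{1,\ C\rho\,e^{x^\top\beta_0+\delta_0\|x\|/2}\bigr\}.
\]
With $p_i=p_{\theta_r}(X_i)$, collect the event indicator, the score, the information and an envelope in the vector
\[
\xi_i=\bigl(Y_i,\ (Y_i-p_i)\tX_i,\ p_i(1-p_i)\tX_i\tX_i^\top,\ \bar p(X_i)\|\tX_i\|^3\bigr).
\]
Assumption~\ref{ass:mom} gives $\E\|\xi_i\|^l\le C_l\rho$ for every $l\ge1$. The first three components of $\E\xi_i/\rho$ tend to $(\mu,0,J)$. By (F2), for $v\ge1$ and $l\ge2$,
\begin{equation}\label{eq:max}
\E\,\Xi(v)^l\le C_lv^{l/2},\qquad\text{where}\quad
\Xi(v)=\max_{n\le v/\rho}\Bigl\|\sum_{i\le n}(\xi_i-\E\xi_i)\Bigr\| .
\end{equation}
Thus $\Prb\{\Xi(2^{i+1})>2^{2i/3}\}\le C_l2^{-il/6}$. Let $G=G_r\ge1$ be the least power of two such that none of these events occurs for $2^i\ge G$. Then every moment of $G$ is bounded uniformly in $r$, and
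\begin{equation}\label{eq:G}
\Xi(v)\le v^{2/3}\qquad\text{for all }v\ge G .
\end{equation}

The rest of this subsection is deterministic. Fix one realization of the data for each $r$, possibly along a subsequence. Consider blocks $I=(n',n]$ with $n'/n\to0$ and $v/G\to\infty$, where $v=\rho n$. By \eqref{eq:G},
\begin{equation}\label{eq:block}
\|\nabla\ell_I(\theta_r)\|\le2v^{2/3},\qquad
-\nabla^2\ell_I(\theta_r)=v\{J+o(1)\},\qquad
\sum_{i\in I}\bar p(X_i)\|\tX_i\|^3=O(v).
\end{equation}
The third derivative of $\log(1+e^z)$ is at most $\expit z$ in absolute value. So the third derivatives of $\ell_I$ are $O(v)$ within distance $\delta_0/4$ of $\theta_r$. For nearby $\theta'$ it follows that $-\nabla^2\ell_I(\theta')=v\{J+o(1)\}$ and that, uniformly in $\|u\|\le\delta_0/8$,
\begin{equation}\label{eq:taylor}
\ell_I(\theta'+u)-\ell_I(\theta')=u^\top\nabla\ell_I(\theta')-\frac v2u^\top\{J+o(1)\}u+O(v\|u\|^3).
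\end{equation}
Only the gradient involves the outcomes, so \eqref{eq:taylor} also holds when the outcomes in $I$ are redrawn.

For the observed outcomes, \eqref{eq:block}, \eqref{eq:taylor} and concavity give a constant $c_1>0$ with the following property. For each small $\delta>0$ and all large $r$, the maximizer of $\ell_I$ exists and is unique, and
\begin{equation}\label{eq:drop}
\sup_{\|u\|\ge\delta}\{\ell_I(\theta_r+u)-\ell_I(\theta_r)\}\le-c_1\delta^2v,\qquad
\|\widehat\theta_I-\theta_r\|\le\frac{C\|\nabla\ell_I(\theta_r)\|}v\to0 .
\end{equation}

\begin{lemma}\label{lem:look}
Along any sequence of realizations and integers $m\ge m_0$ with $m/G^2\to\infty$,
\[
\frac{\rho\nu_m}m\to\frac1\mu,\qquad
\sup_{\theta\in D_m}\|\theta-\theta_r\|\to0,\qquad
\sup_{\theta\in D_m,\,K\in\calK}\bigl|\varphi_m(\theta,K)-\Gamma(\sqrt{\rho n_m}K)\bigr|\to0 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:G}, the number of events up to time $\lfloor(1\pm\delta)m/(\mu\rho)\rfloor$ is $\{1\pm\delta+o(1)\}m$. This proves the first limit, and it needs only $m/G\to\infty$.

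Let $n=\nu_m$ and $v=\rho n$, and take $j$ and $I$ as in \eqref{eq:background}. Then $2^j\asymp m/\log\log m$. Hence $2^j/G\to\infty$ and $\nu_{2^j}/n\to0$, and the block estimates apply both to $I$ and to $(0,\nu_{2^j}]$. Restrict the integral in \eqref{eq:background} to the ball of radius $v^{-1/2}$ about $\theta_r$. On this ball, use \eqref{eq:taylor} and bound the density of $\Pi_j$ from below. This shows that every $\theta\in\Theta_n$ satisfies
\begin{equation}\label{eq:level}
\ell_I(\theta_r)-\ell_I(\theta)\le\log\frac{m_0}{\alpha b_j}+\frac{\|\nabla\ell_I(\theta_r)\|}{\sqrt v}
+2^j\|\widehat\theta_{(0,\nu_{2^j}]}-\theta_r\|^2+\frac k2\log\frac v{2^j}+O(1).
\end{equation}
The right side is $o(v)$, since $m_0\le m\asymp v$. Comparing with \eqref{eq:drop} proves the second limit.

Finally take any $\theta'\in D_m$, put $v=\rho n_m$, and redraw the outcomes in $I_m$ under $\theta'$. The score at $\theta'$ is a sum of independent centred vectors. Its covariance is $v\{J+o(1)\}$, and the third absolute moments sum to $O(v)$. Lyapunov's theorem gives $\nabla\ell_{I_m}(\theta')/\sqrt v\Rightarrow N(0,J)$. By \eqref{eq:taylor} and (F5), $\sqrt v(\widehat\theta_{I_m}-\theta')\Rightarrow\Gamma$. The sequence $\theta'$ was arbitrary, so (F4) proves the third limit.
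\end{proof}

We also record local asymptotic normality. Fix $t>0$, let $n=\lfloor ts/\rho\rfloor$, and let $\Lambda_t(h)$ be the likelihood ratio of $\Prb_{r,h}$ to $\Prb_{r,0}$ for the first $n$ observations. Put
\[
\widehat h_t=(tJ)^{-1}\nabla\ell_{(0,n]}(\theta_r)/\sqrt s,\qquad
\Lambda_t^\ast(h)=\exp\bigl(th^\top J\widehat h_t-th^\top Jh/2\bigr).
\]
Since $G=O_p(1)$, expansion \eqref{eq:taylor} and Lyapunov's theorem give, under $\Prb_{r,0}$,
\begin{equation}\label{eq:lan}
\Lambda_t(h)-\Lambda_t^\ast(h)\xrightarrow{p}0,\qquad \widehat h_t\Rightarrow N\{0,(tJ)^{-1}\}.
\end{equation}
By Le Cam's lemmas, the two laws of the first $n$ observations are mutually contiguous and $\Lambda_t(h)$ is uniformly integrable. Also $\widehat h_t\Rightarrow N\{h,(tJ)^{-1}\}$ under $\Prb_{r,h}$.

\subsection{The stopping time of the proposed rule}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(i) and (ii)]
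The hypotheses are unchanged when $\theta_r$ is replaced by a nearby sequence, and $\rho_r$ changes only by a factor $1+o(1)$. It therefore suffices to work under $\theta_r$. Choose events $\Omega_r$ with probability tending to one on which $G^2/m_0\to0$ and $m_0^2/s\to0$ uniformly. In both versions $\ha\in[a_{\min},1]$.

\emph{Step 1: $\rho N/s-t(\ha)\to0$ in probability.}
Take any sequence of realizations in $\Omega_r$, and a subsequence along which $\ha\to a$. Lemma~\ref{lem:look} applies to every choice of $m\ge m_0$.

For $t>t(a)$, let $m=\lceil\sqrt{\mu ts}\rceil$. Then $m\ge m_0$ eventually, and $\rho n_m/s\to t$. By Lemmas~\ref{lem:geom}(ii) and~\ref{lem:look}, the supremum over feasible $K$ of the left side of \eqref{eq:ready} tends to $g(t)>1-a$. So look $m$ is eventually ready. Hence $\limsup\rho N/s\le t(a)$.

Conversely, suppose $\rho N/s\le t<t(a)$ along a further subsequence. The same lemmas, applied at $m=M$, give
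\[
1-a\le\liminf\Gamma(\sqrt{\rho N}K_M)\le\limsup\Gamma(\sqrt{ts}K_M)\le g(t)<1-a,
\]
which is a contradiction.

\emph{Step 2: $\rho N/s$ is uniformly integrable.}
We claim that there is a constant $C$ such that, for all large $r$ and every realization with $G<\infty$, the look $m=m_0+\lceil C(G^2+\sqrt s)\rceil$ is ready and $\rho\nu_m\le2m/\mu$.

If not, there are counterexamples with $C\to\infty$ and $r\to\infty$. Along them Lemma~\ref{lem:look} applies, so $\rho\nu_m/m\to1/\mu$ and $\rho n_m/s\to\infty$. Lemma~\ref{lem:geom}(ii), with $t$ arbitrarily large, then shows that the supremum over feasible $K$ of the left side of \eqref{eq:ready} tends to one. The right side is at most $1-a_{\min}/2$. This proves the claim.

It follows that $\rho N/s\le C'\{1+(G^4+m_0^2)/s\}$, and $\E(G^4+m_0^2)/s\to0$.

\emph{Step 3: $\Prb(T^\dagger=N)\to1$.}
Fix $t>t(a_{\min})$, so that $\Prb(N\le ts/\rho)\to1$. Fix a cube $K$ with $W(K)>1$, and constants $m'_r\to\infty$ with $\Prb(m_0\ge m_r')\to1$. For a vertex $h$ of $K$, consider the event that $m_0\ge m_r'$ and $\theta_r+h/\sqrt s\notin\Theta_n$ for some $n\le ts/\rho$. By \eqref{eq:ville}, its $\Prb_{r,h}$-probability is at most $\alpha/m_r'$. By contiguity, its $\Prb_{r,0}$-probability also tends to zero.

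The sets $\Theta_n$ are convex. So with probability tending to one they contain $\theta_r+K/\sqrt s$ for every $n\le ts/\rho$. By Assumption~\ref{ass:local}(b), none of these $B[\Theta_n]$ is acceptable, and then $T^\dagger=N$.

Since $T^\dagger\le N$ always, the three steps give
\begin{equation}\label{eq:Lone}
\E|\rho T^\dagger/s-t(\ha)|\to0 .
\end{equation}
With $\ha=\alpha$ this is (i).

\emph{Step 4: the randomized level.}
Along realizations in $\Omega_r$ we have $\widehat H/(\rho\nu_{m_0})\to J$. The centred normal laws with these precision matrices converge to $\Gamma$ in total variation. Lemmas~\ref{lem:g} and~\ref{lem:geom}(ii) then give $\rho\nu_{m_0}\widehat t(a)/s\to t(a)$ for each $a\in[a_{\min},1]$. The convergence is uniform, because the functions are monotone and the limit is continuous.

Round the optimal law of Lemma~\ref{lem:g} down to the grid of Remark~\ref{rem:random}. This preserves the constraint on the mean and changes the cost by $o(1)$. Hence the conditional mean of $t(\ha)$ tends to $\bar t(\alpha)$ on $\Omega_r$. As $t(\ha)\le t(a_{\min})$, we get $\E t(\ha)\to\bar t(\alpha)$. Now (ii) follows from \eqref{eq:Lone}.
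\end{proof}

\subsection{The lower bound for all sequential rules}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(iii)]
We average over a diffuse prior, in the spirit of \cite{steinwald,kiefer}. Let $h$ be uniform on the ball $\mathcal B$ of radius $R>4$, and write $\overline{\Prb}$ and $\overline{\E}$ for the joint law of $h$ and the data. Put $\widetilde T=\rho T_r/s$. We first show that
\begin{equation}\label{eq:master}
\liminf_{R\to\infty}\liminf_{r\to\infty}\overline{\E}\,g(\widetilde T)\ge1-\alpha .
\end{equation}

Fix an integer $l\ge2$ and let $t_j=g^{-1}(j/l)$ for $1\le j<l$. Let $A_1=\{\widetilde T\le t_1\}$, and $A_j=\{t_{j-1}<\widetilde T\le t_j\}$ for $j\ge2$. Let $V$ be the set of $h$ for which the reported band covers $\theta_r+h/\sqrt s$. The event $A_j$, and the set $V$ on that event, are determined by the first $\lfloor t_js/\rho\rfloor$ observations and the external randomization.

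Put $H_j=\{\|\widehat h_{t_j}\|\le R-\sqrt R\}$ and $e_R=\Gamma\{z:\|z\|>\sqrt{t_1R}\}$. The prior mass of $\{\|h\|>R-2\sqrt R\}$ is at most $2k/\sqrt R$. The limit law of $\widehat h_{t_j}$ under $\Prb_{r,h}$ therefore gives
\[
\limsup_r\overline{\Prb}(H_j^c)\le e_R+2k/\sqrt R .
\]

As a function of $h$, $\Lambda^\ast_{t_j}$ is proportional to the density of $N\{\widehat h_{t_j},(t_jJ)^{-1}\}$. On $A_j\cap H_j$ this normal law gives mass at least $1-e_R$ to $\mathcal B$. It gives mass at most $g(t_j)+o(1)$ to $V$, by Lemma~\ref{lem:geom}(i) with $\theta'_r=\theta_r+\widehat h_{t_j}/\sqrt s$. The term $o(1)$ is uniform over realizations, because that lemma holds along arbitrary sequences. Thus, on $A_j\cap H_j$,
\begin{equation}\label{eq:posterior}
\int_{\mathcal B\cap V}\Lambda^\ast_{t_j}(h)\,dh\le\frac{g(t_j)+o(1)}{1-e_R}\int_{\mathcal B}\Lambda^\ast_{t_j}(h)\,dh .
\end{equation}
On $H_j$, the function $\Lambda^\ast_{t_j}$ is bounded on $\mathcal B$ by a constant that does not depend on $r$. By \eqref{eq:lan}, uniform integrability and dominated convergence,
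\[
\int_{\mathcal B}\E_{r,0}\bigl[\mathbf 1_{H_j}|\Lambda_{t_j}(h)-\Lambda^\ast_{t_j}(h)|\bigr]\,dh\to0 .
\]
Take $\Prb_{r,0}$-expectations of \eqref{eq:posterior} over $A_j\cap H_j$, and replace $\Lambda^\ast$ by $\Lambda$ on both sides. This yields
\[
\overline{\Prb}(A_j,\ h\in V)\le\frac{g(t_j)}{1-e_R}\overline{\Prb}(A_j)+e_R+\frac{2k}{\sqrt R}+o(1).
\]
On the other hand, \eqref{eq:weakvalid} and Fatou's lemma give
\[
1-\alpha-o(1)\le\sum_{j<l}\overline{\Prb}(A_j,\ h\in V)+\overline{\Prb}(\widetilde T>t_{l-1}).
\]
We have $g(t_j)\le g(\widetilde T)+1/l$ on $A_j$, and $1\le g(\widetilde T)+1/l$ on $\{\widetilde T>t_{l-1}\}$. Letting $r$, then $R$, then $l$ tend to infinity proves \eqref{eq:master}.

If $\overline{\E}\,\widetilde T<\infty$, the variable $A=1-g(\widetilde T)$ lies in $(0,1]$ and $\widetilde T=t(A)$. Hence $\overline{\E}\,\widetilde T\ge\bar t(\overline{\E}A)$. The first assertion follows from \eqref{eq:master}, since $\bar t$ is nonincreasing and continuous at $\alpha$. For the second, suppose $\Prb_{r,h}(\widetilde T\le t)\to1$ for all $h$. Then \eqref{eq:master} gives $g(t)\ge1-\alpha$, so $t\ge t(\alpha)$.
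\end{proof}

\subsection{Pointwise certification}

\begin{proof}[Proof of Proposition~\ref{prop:point}]
Let $n$ be $\lfloor(1+\delta)a_r^2/(\rho\Delta^2)\rfloor$ or the preceding integer. At least one of these differs from $N$, so it suffices to prove the assertion for $B[\Theta_n]$ at both. Put $v=\rho n$, and take $j$ and $I$ as in \eqref{eq:background}. Note that $a_r\to\infty$ and $v\to\infty$.

With probability tending to one, $G\le v^{1/4}$. On this event the number of events is asymptotic to $\mu v$, we have $\rho\nu_{2^j}\asymp2^j\asymp v/\log\log v$, and the derivation of \eqref{eq:level} applies. By \eqref{eq:max} with $l=2$ and by \eqref{eq:drop}, the second and third terms on the right of \eqref{eq:level} are $O_p(1)$. The fourth is $O(\log\log\log v)$. Also $\log(1/b_j)\sim\log\log v$, and $\log\log v\le\log\log(1/\Delta)+o(a_r^2)$. Therefore, on the closure of $\Theta_n$,
\[
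\ell_I(\theta_r)-\ell_I(\theta)\le\{1+o_p(1)\}a_r^2/2 .
\]
On the ellipsoid $u^\top Ju=\Delta^2$, expansion \eqref{eq:taylor} gives, uniformly in $u$,
\[
\ell_I(\theta_r)-\ell_I(\theta_r+u)=\{1+\delta+o_p(1)\}a_r^2/2 .
\]
By concavity, with probability tending to one, the closure of $\Theta_n$ lies in the interior of $\theta_r+\Delta\calE$. Then for every $x$, both endpoints of $B[\Theta_n]$ are at distance less than $\Delta(\tx^\top J^{-1}\tx)^{1/2}$ from $\tx^\top\theta_r$.
\end{proof}

\subsection{Evaluation of the criterion}

Fix $K$ and a nearby sequence $\theta'=(\gamma',\beta'^\top)^\top$. The band $B[\theta'+K/\sqrt s]$ has endpoints
\[
L_r(x)=\tx^\top\theta'-h_K(-\tx)/\sqrt s,\qquad U_r(x)=\tx^\top\theta'+h_K(\tx)/\sqrt s .
\]
The ambiguity ratio $Q(\calU)/Q(\calR)=1-Q(L>c)/Q(U\ge c)$ cannot decrease when a band is enlarged. It therefore needs to be computed only for $(L_r,U_r)$. The width criterion is not monotone, and we treat it separately. Call a profile \emph{wide} for a band if its risk interval is longer than $d$, and \emph{narrow} otherwise.

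\begin{proof}[Proof of Proposition~\ref{prop:fine}]
In case (i) put $\lambda_P=1$. Let $f(x)=\lambda_P\omega(x)w_K(\tx)$. Pointwise in $x$, both $L_r-c_r$ and $U_r-c_r$ tend to $x^\top\beta_0-c_0$, and
\[
\{\expit U_r(x)-\expit L_r(x)\}/d_r\to f(x).
\]
In particular, $Q(L_r>c_r)$ and $Q(U_r\ge c_r)$ tend to $Q(\calR_0)$.

\emph{Ambiguity.}
In case (i) the ambiguity ratio is eventually zero. In case (ii), write $x=y+u\beta'/\|\beta'\|$, with $y$ on the hyperplane $\{\widetilde y^\top\theta'=c_r\}$. Parametrize these hyperplanes by isometries that converge to a parametrization of $\{x^\top\beta_0=c_0\}$. Since $h_K$ is Lipschitz, $L_r$ and $U_r$ are strictly increasing in $u$ for large $r$. The ambiguous values of $u$ thus form an interval. It lies within $C(1+\|y\|)/\sqrt s$ of zero, and its length is $\{w_K(\widetilde y)+o(1)\}/(\|\beta_0\|\sqrt s)$. The integral of $\sqrt s\,q$ over this interval is at most $C(1+\|y\|)^{1-k}$, which is integrable in dimension $k-2$. By dominated convergence, the ambiguity ratio divided by $\varepsilon_r$ tends to $\lambda_AW_A(K)$.

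\emph{Width, when $\lambda_PW_P(K)<1$.}
Here $Q_0(f>y)\le\zeta$ for some $y<1$. Consider any band contained in $(L_r,U_r)$. Its region $\calR$ lies between $\{L_r>c_r\}$ and $\{U_r\ge c_r\}$, and its wide profiles are wide for $(L_r,U_r)$.

In case (i), for large $r$, its region $\calR$ agrees with $\calR_0$ on the support of $Q$, and its wide profiles there have $f\ge1$. So the width criterion holds.

In case (ii), $f$ is continuous and $Q_0$ has convex support, so the support of the law of $f$ is an interval. It follows that $Q_0(f\ge1)<\zeta$. Indeed, otherwise the law would have mass on both sides of $(y,1)$ and none inside it. Uniformly over the bands considered, the wide part of $\calR$ has mass at most $Q(\calR_0)Q_0(f\ge1)+o(1)$, and $Q(\calR)\to Q(\calR_0)$. So the width criterion holds for large $r$.

\emph{Width, when $\lambda_PW_P(K)>1$.}
Here $Q_0(f\le1)<1-\zeta$. Also $\lambda_P>0$, so $d_r/\rho_r\to0$. For any band containing $(L_r,U_r)$, a narrow profile in $\calR$ satisfies
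\[
\expit\{\max(U_r(x),c_r)\}-\expit L_r(x)\le d_r .
\]
This inequality eventually fails at each $x$ with $f(x)>1$. It also eventually fails at each $x$ with $x^\top\beta_0<c_0$, where the left side is of exact order $\rho_r$. So the narrow part of $\calR$ has mass at most $Q(\calR_0)Q_0(f\le1)+o(1)$, while $Q(\calR)\ge Q(\calR_0)-o(1)$. The width criterion therefore fails for large $r$. This completes the verification of Assumption~\ref{ass:local}.

Finally, in case (i), a symmetric $K$ has $W_P(K)\le2y$ if and only if it lies in $\{z:\max_{x\in\mathcal X}\omega(x)|\tx^\top z|\le y\}$ for some $\mathcal X$ with $Q_0(\mathcal X)\ge1-\zeta$. Intersecting these sets with large balls gives the formula for $t(\alpha)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:norand}]
By (F3) and the convexity of $W$, the nondecreasing function $z\mapsto[t\{1-\Phi(z)\}]^{1/2}$ is convex. Since $a\mapsto\Phi^{-1}(1-a)$ is convex on $(0,1/2]$, so is $t$.

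Let $a<\alpha$ and $\lambda^2=\chi/F_k^{-1}(1-a)<1$. We have
\[
\Gamma(\lambda K)=\int_K\lambda^k\exp\{(1-\lambda^2)z^\top Jz/2\}\,\Gamma(dz).
\]
The integrand increases with $z^\top Jz$. Among sets with $\Gamma(K)\ge1-a$, the integral is therefore smallest for the multiple of $\calE$ with measure $1-a$, and there it equals $1-\alpha$. Hence $t(\alpha)\le\lambda^2t(a)$. Letting $a\uparrow\alpha$ gives
\[
t'(\alpha-)\le-\frac{t(\alpha)}{\chi F_k'(\chi)}\le-\frac{t(\alpha)}{1/2-\alpha}.
\]
The line through $(\alpha,t(\alpha))$ with slope $t'(\alpha-)$ lies below $t$ on $(0,1/2]$, and it is nonpositive on $[1/2,1]$. It is thus a decreasing minorant of $t$. So $\E t(A)\ge t(\alpha)$ whenever $\E A\le\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
Write $|x|=(x^\top\Sigma^{-1}x)^{1/2}$, $\sigma'^2=\beta'^\top\Sigma\beta'$, and $\overline F(z)=Q(x^\top\beta'>z)$. By elliptical symmetry, $\overline F(z)$ is a fixed function of $z/\sigma'$. As $z\to\infty$,
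\[
\log\overline F(z)\sim-(z/\sigma')^\kappa/\kappa .
\]
For the upper bound, the half-space lies in $\{|x|\ge z/\sigma'\}$. For the lower bound, it contains an open unit $|\cdot|$-ball inside $\{|x|\le z/\sigma'+2\}$. Integrating in polar coordinates now gives, for each $\delta>0$,
\begin{equation}\label{eq:tail}
\int_{|x|>(1+\delta)z/\sigma'}(1+|x|^\kappa)\,Q(dx)=o\{\overline F(z)\}.
\end{equation}
Let $q$ be the density of $Q$. Differentiating $\overline F(z)=z^{k-1}\int_{x^\top\beta'>1}q(zx)\,dx$ and using \eqref{eq:tail},
\[
-\frac{d\log\overline F(z)}{d\log z}=\E_Q\bigl(|X|^\kappa\mid X^\top\beta'>z\bigr)-(k-1)\sim(z/\sigma')^\kappa .
\]
Put $y=c-\gamma'$. Then $y\sim\log(1/\pi_r)$ and $\sqrt s\sim(y/\sigma')^\kappa$. Integrating the last display gives, locally uniformly in $b\in\R$,
\begin{equation}\label{eq:gumbel}
\overline F\{y(1+b/\sqrt s)\}/\overline F(y)\to e^{-b}.
\end{equation}

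By \eqref{eq:tail}, there are $\delta_r\to0$ such that the complement of $E_r=\{|x|\le(1+\delta_r)y/\sigma'\}$ has $Q$-mass $o\{\overline F(y)\}$. On $E_r$ we have $h_K(\pm\tx)=O(y)$. So for any large constant $C$, the set $E_r\cap\{U_r\ge c\}$ lies in the cap $E_r\cap\{x^\top\beta'\ge y(1-C/\sqrt s)\}$. Because ellipsoids are strictly convex, $\tx/y\to u_0$ uniformly on this cap. There,
\begin{align*}
U_r(x)-c&=x^\top\beta'-y\bigl[1-\{h_K(u_0)+o(1)\}/\sqrt s\bigr],\\
L_r(x)-c&=x^\top\beta'-y\bigl[1+\{h_K(-u_0)+o(1)\}/\sqrt s\bigr].
\end{align*}
With \eqref{eq:gumbel}, this yields
\[
\frac{Q(U_r\ge c)}{\overline F(y)}\to e^{h_K(u_0)},\qquad
\frac{Q(L_r>c)}{\overline F(y)}\to e^{-h_K(-u_0)}.
\]
The ambiguity ratio therefore tends to $1-e^{-w_K(u_0)}$. This limit is below $\varepsilon$ if $W(K)<1$ and above $\varepsilon$ if $W(K)>1$.

On $E_r$ we also have $U_r-L_r=O(y^{1-\kappa})\to0$. For any band contained in $(L_r,U_r)$, the wide profiles thus have mass $o\{\overline F(y)\}$, while $Q(\calR)\ge Q(L_r>c)$. So the width criterion holds for large $r$, and Assumption~\ref{ass:local} follows.

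A set $K$ lies in a slab on which $u_0^\top z$ ranges over an interval of length $w_K(u_0)$. Among such slabs the centred one has the largest measure, and it can be approximated by compact convex subsets. Hence
\[
t(a)=\frac{4u_0^\top J^{-1}u_0}{\log^2(1-\varepsilon)}\,F_1^{-1}(1-a).
\]
This is convex in $a$ because the $\chi_1^2$ density is decreasing, so $\bar t=t$.

The waiting time $\nu_1$ is geometric. Under any nearby sequence, $m_0=2+\lceil\log\nu_1\rceil$ therefore tends to infinity in probability, and $\E m_0^2=O\{\log^2(1/\pi_r)\}=o(s)$. Thus Theorem~\ref{thm:opt} applies.

For $N(0,\Sigma)$ study covariates, $J/\mu$ is the second-moment matrix of $\tX$ under $N(\Sigma\beta_0,\Sigma)$. The slope block of $J^{-1}$ is then $\Sigma^{-1}/\mu$, so $u_0^\top J^{-1}u_0=1/(\mu\sigma^2)$. Taking $\kappa=2$ and using $\pi_r\sim\mu\rho_r$ gives \eqref{eq:logfour}. By Wald's identity, $\pi_r\E T^\dagger$ is the expected number of events.
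\end{proof}

\begin{proof}[Proof of the assertion in Remark~\ref{rem:decisions}]
Let $V_r$ be the set of parameters under which all reported decisions are correct. It is convex. Suppose it contains $\theta'+K/\sqrt s$. Then the certified referrals lie in $\{L_r\ge c_r\}$, and the certified non-referrals lie in $\{U_r<c_r\}$. For large $r$ we have $Q(L_r=c_r)=0$, because $Q$ has a density and $L_r$ is strictly increasing in the direction $\beta'$. So the rule's ambiguity ratio is at least that of $(L_r,U_r)$. In both settings this eventually exceeds $\varepsilon_r$ when $W(K)>1$. The proof of Lemma~\ref{lem:geom}(i) used only this exclusion and the convexity of $V_r$. The proof of Theorem~\ref{thm:opt}(iii) therefore applies unchanged.
\end{proof}

\end{document}
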